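# TWO ELEMENTARY STEPS PROVE THE HORIZON-OPTIMAL SPECTRUM THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a decoupled quadratic model, the best update of fixed Frobenius norm moves from the gradient toward the residual as the planning horizon grows. When the residuals are equal, it tends to the Muon direction. How much analysis does this theorem require? Its original proof uses compactness, strict convexity, the KKT theorem, and the derivative and asymptotics of the Lambert $W$ function. We prove the full statement without these tools. One application of $e^t\ge 1+t$ gives existence, optimality, and uniqueness. One division gives strict monotonicity and both limits. The same two steps also bound the cost of a suboptimal spectrum and the distance to Muon at a finite horizon.

## 1 INTRODUCTION

Muon updates a weight matrix along the polar factor $UV^\top$ of its gradient $G=U\Sigma V^\top$ (Jordan et al., 2024). Anonymous (2026) explain this choice through the planning horizon: an update judged by the loss many steps later should be flatter than one judged after a single step. Their main theorem makes this exact for decoupled quadratics. It gives the optimal gains in terms of the Lambert $W$ function, shows that the effective spectral power falls strictly with the horizon, and identifies both endpoints.

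Their proof first establishes that a minimizer exists and lies on the boundary of a relaxed feasible set. It then computes the minimizer from the KKT conditions, differentiates the result, and treats each endpoint with an asymptotic formula for $W$.

Our contribution is a proof that works directly from the equation $we^w=y\kappa$ defining $w=W(y\kappa)$. After choosing $y$ to meet the constraint, we use this equation twice.

- **Substitute it into the loss.** The inequality $e^t\ge1+t$ then bounds the excess loss of every feasible point from below by a positive multiple of its squared distance to the candidate.
- **Divide it between two modes.** The decay exponent of one mode becomes an elementary, visibly decreasing function of the ratio of the two exponents.

Section 3 defines the model. Section 4 states the theorem and a quantitative corollary, and Section 5 compares the two proofs. Appendix A contains the complete argument, which relies on no cited result.

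## 2 RELATED WORK

**Optimal update spectra.** The model and Theorem 1 are due to Anonymous (2026), and their Appendix B.2 is the only earlier proof we know. We keep their change of variables, their scalar equation for $y(T)$, and their closing computation of the exponent $\beta/(1+\beta)$. Zhang et al. (2026) find the optimal spectrum for a one-step quadratic model under a spectral-norm constraint. Ma et al. (2026) obtain condition-number-free convergence for a simplified Muon by reducing its dynamics to scalar sequences. Those two works address other objectives; we retain the original problem and shorten its solution.

**Resource allocation.** Lambert $W$ solutions also arise in budgeted allocation. Krishnamachari (2026), for example, analyzes a power-allocation problem through KKT conditions and the derivative and asymptotics of $W$. Certifying a feasible candidate by a global inequality is the classical sufficiency argument for Lagrange multipliers (Everett, 1963). Doing so with a tangent line is familiar from the textbook proof of Gibbs' inequality. Our first step is an instance of this method in which the spherical constraint turns the tangent terms into a perfect square.

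**Exponential equations.** Taking the ratio of two unknowns as the parameter is the device of Goldbach and Euler for $x^y=y^x$ (see Knoebel, 1981; Bennett & Reznick, 2004). It likewise parametrizes the two real branches of $W$. Corless et al. (1996) survey this function, and Jeffrey & Jankowski (2014) study the differences between its branches. Our second step applies the device to one branch at two proportional arguments.

## 3 SETTING AND META-OBJECTIVE

### 3.1 Decoupled quadratic model

Fix finite orthonormal families $(u_i)$ and $(v_i)$, curvatures $\kappa_i>0$, and a target $X^\star$. At the initial point $X$, the residuals, loss, and gradient are

$$z_i=\langle X-X^\star,u_iv_i^\top\rangle,\qquad \mathcal L(X)=\tfrac12\sum_i\kappa_iz_i^2,\qquad G=\sum_i\kappa_iz_i\,u_iv_i^\top .$$

Write $\sigma_i=\kappa_i|z_i|$ and $E_i=\operatorname{sgn}(z_i)u_iv_i^\top$, so that $G=\sum_i\sigma_iE_i$ is a singular value decomposition. Real gains $q_i$ define the first update

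$$\Delta(q)=\sum_i\delta_iE_i,\qquad \delta_i=q_i\sigma_i .$$

With step size $\eta$ and gains held fixed, each step multiplies residual $i$ by $1-\eta\kappa_iq_i$. Take $H$ steps and let $\eta\to0$ with $T=\eta H$ fixed. Minimizing the terminal loss subject to $\|\Delta(q)\|_F=\|G\|_F$ is then the problem

$$\min_q\ \mathcal L_T(q)=\tfrac12\sum_i\kappa_iz_i^2e^{-2T\kappa_iq_i}\quad\text{s.t.}\quad\sum_iq_i^2\sigma_i^2=\sum_i\sigma_i^2. \tag{1}$$

### 3.2 Spectral power

Let $D_p(G)$ be the positive multiple of $\sum_i\sigma_i^pE_i$ with Frobenius norm $\|G\|_F$. This family contains the gradient at $p=1$ and the Muon direction at $p=0$. For positive gains and $\sigma_i>\sigma_j$, the effective spectral power of the pair is

$$p_{ij}=\frac{\log(\delta_i/\delta_j)}{\log(\sigma_i/\sigma_j)}. \tag{2}$$

Throughout, $W$ is the inverse of $t\mapsto te^t$ on $(0,\infty)$. It is therefore a continuous, strictly increasing bijection of $(0,\infty)$. We need no other fact about it.

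## 4 HOW THE DEFINING EQUATION DETERMINES THE SPECTRUM

**Theorem 1 (Horizon-optimal spectrum; Anonymous, 2026).** *Suppose no $z_i$ vanishes.*

*(a) For each $T>0$, Problem 1 has exactly one minimizer. It is*

$$q_i^\star(T)=\frac{W(y(T)\kappa_i)}{2T\kappa_i}, \tag{3}$$

*for a function $y(T)$ that increases strictly from $0$ to $\infty$.*

*(b) Whenever $\kappa_i>\kappa_j$ and $\sigma_i>\sigma_j$, the effective power $p_{ij}(T)$ of this minimizer is strictly decreasing, and*

$$\lim_{T\to0}p_{ij}(T)=1,\qquad\lim_{T\to\infty}p_{ij}(T)=\frac{\log(|z_i|/|z_j|)}{\log(\sigma_i/\sigma_j)}. \tag{4}$$

*(c) The update $\Delta^\star=\Delta(q^\star(T))$ tends to $G$ as $T\to0$. If $|z_i|\propto\kappa_i^\beta$ with $\beta\ge0$, it tends to $D_{\beta/(1+\beta)}(G)$ as $T\to\infty$. In particular, equal residuals give the Muon direction $D_0(G)$.*

The proof (Appendix A.1) works with the decay exponents $x_i=2T\kappa_iq_i$. In these coordinates the feasible set is a sphere for a weighted Euclidean norm, and the candidate is $w_i=W(y\kappa_i)$. In that norm, and with $r=w_i/w_j$ for $\kappa_i>\kappa_j$, the two steps are

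$$2y\big(\mathcal L_T(q)-\mathcal L_T(q^\star)\big)\ \ge\ \tfrac12\|x-w\|^2,\qquad\qquad w_j=\frac{\log(\kappa_i/\kappa_j)-\log r}{r-1}.$$

The first gives (a). The second forces $r$ to fall from $\kappa_i/\kappa_j$ to $1$ as the horizon grows, which gives (b) and (c).

**Finite horizons.** Both formulas hold at every $T$, so they also give estimates that the original statement does not contain (Appendix A.2).

**Corollary 1 (Excess loss and distance to Muon).** *In the setting of Theorem 1, let $\bar\kappa=\|\sigma\|_2/\|z\|_2$ and $\chi=\kappa_{\max}/\kappa_{\min}$. For every $T>0$, feasible $q$, and mode $i$,*

$$\mathcal L_T(q)-\mathcal L_T(q^\star)\ge\frac{T^2}{y(T)}\|\Delta(q)-\Delta^\star\|_F^2,\qquad|\kappa_iq_i^\star-\bar\kappa|\le\frac{\log\chi}{2T}. \tag{5}$$

*For equal residuals, $\|\Delta^\star-D_0(G)\|_F/\|G\|_F\le(\log\chi)/(2\bar\kappa T)$.*

## 5 DISCUSSION

**What becomes simpler.** Table 1 lists the separate arguments in the original proof and what replaces each. Existence and uniqueness follow from the comparison that proves optimality. The two limits follow from the formula that proves monotonicity. Neither the objective nor $W$ is differentiated.

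*Table 1: Ingredients of the two proofs. Both choose $y(T)$ from the same scalar equation.*

| Claim | Anonymous (2026), Appendix B.2 | Appendix A.1 |
|---|---|---|
| Existence | Convex relaxation, compactness, boundary argument | Equation 7 |
| Uniqueness | Strict convexity | Equation 7 |
| Form of the minimizer | Sign argument, Slater's condition, KKT theorem | Equation 7 |
| Strict monotonicity | Formula for $W'$, derivative of a log-ratio | Equation 8 |
| Limit as $T\to0$ | $W(u)\sim u$ | Equation 8 |
| Limit as $T\to\infty$ | $W(u)\sim\log u$ | Equation 8 |

**Why the rates equalize.** Equation 8 shows that any two optimal decay exponents differ by at most $\log\chi$, whatever the horizon. The constraint makes their weighted root mean square grow linearly in $T$, so their ratios must approach one.

**Scope and limitations.** The proof verifies the closed form given in the theorem; a Lagrange-multiplier calculation remains a natural way to discover it. The hypotheses are those of the original result: continuous time, decoupled modes, and gains fixed along the trajectory. We make no claim about discrete steps or coupled models.

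## 6 CONCLUSION

The horizon-optimal spectrum theorem follows at full strength from the definition of $W$, one tangent-line inequality, and one division. The argument also shows that, with equal residuals, the optimal update approaches Muon at rate $O(1/T)$.

## AI USE STATEMENT

An AI model developed the proof and wrote this paper. The argument has not been checked with a proof assistant.

## REPRODUCIBILITY STATEMENT

All definitions are in Section 3 and all proofs are in Appendix A. No claim depends on numerical computation.

## A PROOFS

### A.1 Proof of Theorem 1

**The candidate.** Put $x_i=2T\kappa_iq_i$ and $\|x\|^2=\sum_iz_i^2x_i^2$. The constraint becomes $\|x\|=2T\|G\|_F$. For $y>0$, let $w_i=W(y\kappa_i)>0$, that is,

$$w_ie^{w_i}=y\kappa_i. \tag{6}$$

As a function of $y$, the norm $\|w\|$ increases continuously and strictly from $0$ to $\infty$. So exactly one $y=y(T)$ makes $w$ feasible, and $y(T)$ and every $w_i$ increase strictly from $0$ to $\infty$ with $T$. The gains corresponding to $w$ are the $q^\star$ of Equation 3.

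**Optimality and uniqueness.** For any feasible $q$,

$$2y\big(\mathcal L_T(q)-\mathcal L_T(q^\star)\big)=\sum_iz_i^2w_i\big(e^{w_i-x_i}-1\big)\ \ge\ \sum_iz_i^2w_i(w_i-x_i)=\tfrac12\|x-w\|^2. \tag{7}$$

The three steps use Equation 6, then $e^t\ge1+t$, then $\|x\|=\|w\|$. Since no $z_i$ vanishes, the right side is positive unless $q=q^\star$. This proves (a).

**Monotonicity and endpoints.** Let $a=\kappa_i/\kappa_j>1$, so that $r=w_i/w_j>1$. Dividing Equation 6 for mode $i$ by that for mode $j$ gives $re^{(r-1)w_j}=a$. Hence $r<a$ and

$$w_j=\frac{\log(a/r)}{r-1}. \tag{8}$$

For $r\in(1,a)$, the numerator falls from $\log a$ to $0$ and the denominator rises from $0$ to $a-1$. The right side is thus a strictly decreasing bijection from $(1,a)$ onto $(0,\infty)$. Since $w_j$ increases strictly from $0$ to $\infty$ with $T$, the ratio $r$ decreases strictly from $a$ to $1$. Because $\delta_i^\star=q_i^\star\sigma_i=|z_i|w_i/(2T)$,

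$$\frac{\delta_i^\star}{\delta_j^\star}=r\,\frac{|z_i|}{|z_j|}\quad\text{decreases strictly from}\quad\frac{\sigma_i}{\sigma_j}\quad\text{to}\quad\frac{|z_i|}{|z_j|}. \tag{9}$$

When $\sigma_i>\sigma_j$, taking logarithms and dividing by $\log(\sigma_i/\sigma_j)>0$ proves (b).

**Limiting updates.** The two limits in Equation 9 hold for every pair: take reciprocals if $\kappa_i<\kappa_j$, and note that $r=a=1$ if $\kappa_i=\kappa_j$. The constraint gives $\delta_j^\star=\|G\|_F\big(\sum_i(\delta_i^\star/\delta_j^\star)^2\big)^{-1/2}$. Therefore $\delta_j^\star\to\sigma_j$ as $T\to0$, and $\delta_j^\star\to\|G\|_F|z_j|/\|z\|_2$ as $T\to\infty$. If $|z_j|\propto\kappa_j^\beta$, then $|z_j|\propto\sigma_j^{\beta/(1+\beta)}$, and $\beta=0$ is the case of equal residuals. This proves (c). □

### A.2 Proof of Corollary 1

**Excess loss.** Substitute $\|x-w\|^2=4T^2\|\Delta(q)-\Delta^\star\|_F^2$ into Equation 7.

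**Distance to the limit.** For $\kappa_i>\kappa_j$, Equation 8 gives $0<w_i-w_j=\log(a/r)<\log\chi$, while equal curvatures give equal exponents. So $\max_iw_i-\min_iw_i\le\log\chi$. The weighted root mean square $\|w\|/\|z\|_2=2T\bar\kappa$ lies between this minimum and maximum, so $|w_i-2T\bar\kappa|\le\log\chi$. Dividing by $2T$ gives the second bound in Equation 5.

For equal residuals, $D_0(G)=\sum_i\bar\kappa|z_i|E_i$, and hence

$$\|\Delta^\star-D_0(G)\|_F=\Big(\sum_iz_i^2(\kappa_iq_i^\star-\bar\kappa)^2\Big)^{1/2}\le\|z\|_2\,\frac{\log\chi}{2T}=\|G\|_F\,\frac{\log\chi}{2\bar\kappa T}.\qquad\square$$
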